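\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\centerline{\textbf{A short proof of Feldman's version of the Skitovich--Darmois}}
\centerline{\textbf{theorem for two complex random variables}}

\bigskip

\begin{center}
\parbox{125mm}{\small Let $\xi_1$ and $\xi_2$ be independent complex random
variables, and let $\alpha\in\C\setminus(-\infty,0]$. G.\,M.~Feldman showed that
if $\xi_1+\xi_2$ and $\xi_1+\alpha\xi_2$ are independent, then $\xi_1$ and
$\xi_2$ are degenerate, and that for every real $\alpha<0$ there are Gaussian
counterexamples with nonscalar covariance matrices. We give a short
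self-contained proof of this theorem. One substitution in a functional equation
for the moduli of the characteristic functions shows that these moduli equal $1$
near zero. No moments are assumed, and neither a characterization of Gaussian
distributions nor the finite difference method is used. The same argument gives
Feldman's Heyde-type theorem for two complex random variables and the quaternion
versions of both results.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\section{Introduction}

We identify $\C$ with $\R^2$ and write
$\langle x,y\rangle=\operatorname{Re}(\bar xy)$ for the Euclidean scalar
product. Thus $\langle\alpha x,y\rangle=\langle x,\bar\alpha y\rangle$ for
$\alpha\in\C$. A complex random variable $\xi$ with distribution $\mu$ has the
characteristic function
$$
\hat\mu(y)=\E e^{i\langle\xi,y\rangle},\quad y\in\C.
$$
We call $\xi$ \emph{degenerate} if it is almost surely constant. In the
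terminology of \cite{VK, F20}, $\xi$ is \emph{Gaussian in the wide sense} if
$\mu$ is a Gaussian distribution on $\R^2$, possibly singular. It is
\emph{Gaussian in the narrow sense} if, in addition, its covariance matrix is a
multiple of the identity.

The Skitovich--Darmois theorem \cite[\S\,3.1]{KLR} has the following complex
form. It is a special case of the Ghurye--Olkin theorem \cite{GO}; see also
\cite{EK}. We quote it only for comparison.

\begin{thmA}
Suppose that two linear forms in $n\ge2$ independent complex random variables
have nonzero complex coefficients and are independent. Then each of the $n$
variables is Gaussian in the wide sense.
\end{thmA}

Vakhania and Chelidze \cite{VC} gave conditions on the coefficients under which,
for $n=2$, the variables are Gaussian in the narrow sense. Feldman
\cite[Theorem 1.1]{F20} then established the following dichotomy. The purpose of
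this note is to give a simpler proof of it.

\begin{theorem}\label{th1}
Let $\alpha$ be a nonzero complex number, and put $L_1=\xi_1+\xi_2$,
$L_2=\xi_1+\alpha\xi_2$.

$1$. Suppose that $\alpha$ is not a negative real number. If $\xi_1$ and $\xi_2$
are independent complex random variables for which $L_1$ and $L_2$ are
independent, then $\xi_1$ and $\xi_2$ are degenerate.

$2$. Suppose that $\alpha$ is a negative real number. Then $L_1$ and $L_2$ are
independent for some independent complex random variables $\xi_1$ and $\xi_2$,
each of which is Gaussian in the wide sense but not in the narrow sense.
\end{theorem}

If the variances $\sigma_j^2=\E|\xi_j-\E\xi_j|^2$ are finite, statement 1 is
immediate, since independence gives $\sigma_1^2+\alpha\sigma_2^2=0$. The
difficulty is that no moments are assumed. In \cite{F20} it is overcome by a weak
form of the Ghurye--Olkin theorem, which is proved by the finite difference
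method. That result shows that the $\xi_j$ are Gaussian, and a matrix computation
then shows that their covariances vanish. The later treatment of Heyde's theorem
in $\R^n$ in \cite{F23} also passes through Gaussian distributions. Another
possible route is to derive the existence of moments from tail estimates, as
Lancaster \cite{La} did in the real case.

We prove degeneracy directly, without first obtaining Gaussianity or moments. The
moduli $f=|\hat\mu_1|$ and $g=|\hat\mu_2|$ of the characteristic functions of
$\xi_1$ and $\xi_2$ satisfy equation (\ref{H}) below. We replace them by
$f(y)f(iy)$ and $g(y)g(iy)$, which are invariant under rotation through a right
angle. One of the substitutions $u=v$, $u=iv$, $u=-iv$ then eliminates the first
function, and shows that near zero the second does not increase under a certain
contraction. This forces it to equal $1$ there.

Several ingredients are standard. Equation (\ref{H}) is Heyde's functional
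equation \cite[Lemma 16.1]{F08}. Passing to moduli of characteristic functions
and substituting $u=v$ are common in Feldman's work on it; see, e.g.,
\cite{F23}. Iterating a contraction towards the origin is a classical device,
familiar from the proof of P\'olya's characterization of the normal law. The step
we have not found in the literature is the elimination of $f$ by the rotation and
the substitution $u=\pm iv$. All the theorems below are Feldman's, and only the
method of proof is offered as new.

\section{Proof of Theorem \ref{th1}}

The proof rests on the first of the next two lemmas. The second is a textbook
fact, whose proof we include for completeness.

\begin{lemma}\label{le1}
Let $\beta\in\C\setminus(-\infty,0]$. Let $f,g\colon\C\to[0,1]$ be even
continuous functions such that $f(0)=g(0)=1$ and
\begin{equation}\label{H}
f(u+v)\,g(u+\beta v)=f(u-v)\,g(u-\beta v),\quad u,v\in\C.
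\end{equation}
Then $f=g=1$ in a neighbourhood of zero.
\end{lemma}

\begin{proof}
Put $F(y)=f(y)f(iy)$ and $G(y)=g(y)g(iy)$. Multiplying (\ref{H}) by the same
equation at $(iu,iv)$, we see that $F$ and $G$ also satisfy (\ref{H}). Since $f$
is even, $F(\pm iy)=F(y)$.

Take $\lambda=1$ if $\beta>0$, $\lambda=i$ if $\operatorname{Im}\beta>0$, and
$\lambda=-i$ if $\operatorname{Im}\beta<0$. In each case
$|\lambda-\beta|<|\lambda+\beta|$ and
\begin{equation}\label{2}
F((\lambda+1)y)\le F((\lambda-1)y),\quad y\in\C.
\end{equation}
Indeed, if $\lambda=1$, the right-hand side of (\ref{2}) is $1$. If
$\lambda=\pm i$, the two sides are equal, because $\lambda-1=\lambda(\lambda+1)$.

The equation for $F$ and $G$ with $u=\lambda y$, $v=y$ reads
$$
F((\lambda+1)y)\,G((\lambda+\beta)y)=F((\lambda-1)y)\,G((\lambda-\beta)y).
$$
For small $y$ we have $F((\lambda-1)y)>0$, so (\ref{2}) gives
$G((\lambda+\beta)y)\ge G((\lambda-\beta)y)$. In other words, $G(z)\ge G(qz)$ in
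some disc $|z|<\delta$, where $q=(\lambda-\beta)/(\lambda+\beta)$. Since $|q|<1$,
for every $z$ in this disc
$$
g(z)\ge G(z)\ge G(qz)\ge\dots\ge G(q^nz)\longrightarrow G(0)=1.
$$
Thus $g=1$ near zero. Finally, (\ref{H}) with $u=v=y$ gives
$f(2y)g((1+\beta)y)=g((1-\beta)y)$, so $f=1$ near zero as well.
\end{proof}

\begin{lemma}\label{le2}
A real random variable $\eta$ such that $|\E e^{it\eta}|=1$ for all sufficiently
small real $t$ is degenerate.
\end{lemma}

\begin{proof}
Let $\eta'$ be an independent copy of $\eta$. For all large integers $n$ we have
$\E\cos((\eta-\eta')/n)=|\E e^{i\eta/n}|^2=1$, so $\eta-\eta'\in2\pi n\mathbb{Z}$
almost surely. Hence $\eta=\eta'$ almost surely. It follows that
$\Prob(\eta\le x)=\Prob(\eta\le x)^2$ for every $x$, and $\eta$ is degenerate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
1. Let $\mu_j$ be the distribution of $\xi_j$. Since $\xi_1$ and $\xi_2$ are
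independent,
\begin{equation}\label{3}
\E e^{i\langle L_1,u\rangle+i\langle L_2,v\rangle}
=\hat\mu_1(u+v)\,\hat\mu_2(u+\bar\alpha v),\quad u,v\in\C.
\end{equation}
Since $L_1$ and $L_2$ are independent, the modulus of the left-hand side equals
$|\E e^{i\langle L_1,u\rangle}|\,|\E e^{i\langle L_2,v\rangle}|$, which does not
change when $v$ is replaced by $-v$. Therefore the even continuous functions
$f=|\hat\mu_1|$ and $g=|\hat\mu_2|$ satisfy (\ref{H}) with $\beta=\bar\alpha$. By
Lemma \ref{le1} they equal $1$ near zero. By Lemma \ref{le2} the real and
imaginary parts of $\xi_1$ and $\xi_2$ are degenerate.

2. Let $\eta_1$ and $\eta_2$ be independent centred Gaussian vectors in $\R^2$
with the same nonscalar covariance matrix $C$, say $C=\operatorname{diag}(1,2)$.
Put $\xi_1=\sqrt{-\alpha}\,\eta_1$ and $\xi_2=\eta_2$. Both are Gaussian in the
wide sense, and neither is Gaussian in the narrow sense. The vectors $L_1$ and
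$L_2$ are jointly Gaussian with cross-covariance matrix $-\alpha C+\alpha C=0$,
so they are independent.
\end{proof}

\begin{remark}\label{r1}
In the proof of statement 1, the independence of $L_1$ and $L_2$ served only to
show that the modulus of (\ref{3}) is an even function of $v$.
\end{remark}

\section{The Heyde theorem for complex random variables}

In Heyde's theorem (\cite{He}, \cite[\S\,13.4.1]{KLR}) the independence of two
linear forms is replaced by the symmetry of the conditional distribution of $L_2$
given $L_1$. This symmetry means that $(L_1,L_2)$ and $(L_1,-L_2)$ are
identically distributed. Feldman \cite[Theorem 3.1]{F20} deduced the following
result from Theorem \ref{th1}, using a lemma of Myronyuk \cite{My} to construct a
new pair of independent linear forms. Our argument needs no such reduction.

\begin{theorem}\label{th2}
Both statements of Theorem \ref{th1} remain true when the condition that $L_1$
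and $L_2$ are independent is replaced by the condition that the conditional
distribution of $L_2$ given $L_1$ is symmetric.
\end{theorem}

\begin{proof}
1. The symmetry makes (\ref{3}) itself an even function of $v$, so Remark
\ref{r1} applies.

2. In the example constructed above, $L_2$ is symmetric and independent of $L_1$.
\end{proof}

\section{Quaternion random variables}

We identify the quaternions $\Q$ with $\R^4$. The scalar product is again
$\langle x,y\rangle=\operatorname{Re}(\bar xy)$, and
$\langle\alpha x,y\rangle=\langle x,\bar\alpha y\rangle$ still holds.
Characteristic functions and Gaussian variables in the wide and narrow senses are
defined as in Section 1, with $\R^4$ in place of $\R^2$. The next theorem
contains Theorems 4.1 and 4.2 of \cite{F20}. (In the arXiv text of the former,
the condition $a>0$ in statement 2 is a misprint for $a<0$.)

\begin{theorem}\label{th3}
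Theorems \ref{th1} and \ref{th2} hold for quaternion random variables $\xi_1$,
$\xi_2$ and a nonzero quaternion $\alpha$, which multiplies $\xi_2$ from the
left.
\end{theorem}

\begin{proof}
1. Formula (\ref{3}) holds for $u,v\in\Q$, and under either hypothesis its
modulus is even in $v$. Choose a purely imaginary unit quaternion $\omega$ such
that $\bar\alpha$ lies in $K=\R+\R\omega$. Since $\omega^2=-1$, we may identify
the field $K$ with $\C$. Fix $w\in\Q$ and put
$$
f(z)=|\hat\mu_1(zw)|,\quad g(z)=|\hat\mu_2(zw)|,\quad z\in K.
$$
Evaluating (\ref{3}) at $(uw,\pm vw)$ with $u,v\in K$, we obtain (\ref{H}) with
$\beta=\bar\alpha$. By Lemma \ref{le1}, $|\hat\mu_j(tw)|=1$ for all small real
$t$. By Lemma \ref{le2}, $\langle\xi_j,w\rangle$ is degenerate. Letting $w$ run
through a real basis of $\Q$, we conclude that $\xi_1$ and $\xi_2$ are
degenerate.

2. The example of Section 2 works unchanged with a nonscalar $4\times4$
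covariance matrix $C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{EK} J. Eriksson and V. Koivunen, Complex random vectors and ICA models:
identifiability, uniqueness, and separability, IEEE Trans. Inf. Theory
\textbf{52} (2006), 1017--1029.

\bibitem{F08} G.\,M. Feldman, Functional equations and characterization problems
on locally compact Abelian groups, EMS Tracts in Mathematics 5, European
Mathematical Society, Z\"urich, 2008.

\bibitem{F20} G.\,M. Feldman, The Skitovich--Darmois and Heyde theorems for
complex and quaternion random variables, arXiv:2001.07748 (2020).

\bibitem{F23} G.\,M. Feldman, On a characterization theorem in the space $\R^n$,
arXiv:2307.01132 (2023).

\bibitem{GO} S.\,G. Ghurye and I. Olkin, A characterization of the multivariate
normal distribution, Ann. Math. Statist. \textbf{33} (1962), 533--541.

\bibitem{He} C.\,C. Heyde, Characterization of the normal law by the symmetry of
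a certain conditional distribution, Sankhy\=a Ser. A \textbf{32} (1970),
115--118.

\bibitem{KLR} A.\,M. Kagan, Yu.\,V. Linnik and C.\,R. Rao, Characterization
problems in mathematical statistics, Wiley, New York, 1973.

\bibitem{La} H.\,O. Lancaster, The characterisation of the normal distribution,
J. Austral. Math. Soc. \textbf{1} (1960), 368--383.

\bibitem{My} M.\,V. Myronyuk, The Heyde theorem on $a$-adic solenoids, Colloq.
Math. \textbf{132} (2013), 195--210.

\bibitem{VC} N. Vakhania and G. Chelidze, Skitovich--Darmois theorem for complex
and quaternion cases, Proc. A. Razmadze Math. Inst. \textbf{160} (2012),
165--169.

\bibitem{VK} N.\,N. Vakhania and N.\,P. Kandelaki, Random vectors with values in
complex Hilbert spaces, Theory Probab. Appl. \textbf{41} (1996), 116--131.

\end{thebibliography}

\end{document}
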